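\documentclass[onecolumn,amsmath,amssymb,aps]{revtex4-2}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Price of Locality in the Gaussian Information Bottleneck\\ Renormalization Group}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A renormalization group (RG) transformation is usually required to be local. Kline and Palmer showed that the Gaussian information bottleneck (IB) selects a soft-cutoff RG scheme with a Litim-type regulator, but the coarsening map that realizes it has infinite range. We determine how closely local maps can approach it. For a Gaussian lattice field in any dimension, with smooth positive spectra and a regular cutoff surface, the least excess IB objective per site is of order $\ell^{-1}$ for block maps of side $\ell$. It is of order $\ell^{-3}$ for maps whose outputs are drawn independently from overlapping windows of radius $\ell$. Both lower bounds allow arbitrary nonlinear rules and output alphabets. They follow from a dimension-free stability inequality for nondegenerate Gaussian IB, whose optimal constant is the rescaling factor $b(\beta)=\beta/(\beta-1)$ of the IB semigroup. Composition removes the obstruction. For the massive lattice free field with a white random source as relevance variable, again at a regular cutoff, the least excess of a chain of translation-invariant linear Gaussian steps with total range $\ell$ and $w$ outputs per site is of order $\sqrt{\ell w}\,\exp(-2\pi\sqrt{2\ell w})$, and two steps achieve this order. In that model, two nearest-neighbor steps with enough channels outperform every single step of any prescribed range.
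\end{abstract}

\maketitle

\section{Introduction}

Two different demands are commonly made of a coarse-grained description. It should keep the features of a system that matter, and it should be computable locally, each coarse variable depending on a bounded neighborhood of microscopic ones. The second demand is built into the real-space renormalization group (RG), from block spins \cite{kadanoff} to the local probability kernels of the rigorous theory \cite{vefs}. It is also met by any layer of neurons with bounded receptive fields. The first is made precise by the information bottleneck (IB) \cite{tishby}. Given an input $X$ and a relevance variable $Y$, IB seeks a stochastic map $P(\tilde x|x)$ that minimizes
\begin{equation}\label{eq:objective}
\LL(\tX)=I(X;\tX)-\beta I(\tX;Y),\qquad \beta>1 .
\end{equation}
Nothing in this objective refers to space, so the two demands need not be compatible.

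For jointly Gaussian variables, IB was solved by Chechik et al.\ \cite{chechik}. Kline and Palmer \cite{kp} recognized this solution, known as Gaussian IB (GIB), as a soft-cutoff scheme of the non-perturbative RG. For a free field in a random source, they found that its regulator is the Litim regulator \cite{litim} times a smooth factor. They also showed that GIB maps form a semigroup, in which $b(\beta)=\beta/(\beta-1)$ multiplies like a length-rescaling factor, and asked whether it could be advantageous to coarsen in several steps instead of one. Without further constraints, composition cannot improve the value of \eqref{eq:objective}, since a chain of maps is itself a map. We will see that locality changes this.

Much of the other work linking information theory to RG starts from local maps. Koch-Janusz and Ringel optimize a block rule for the information it keeps about a distant environment \cite{kjr}, and Gordon et al.\ relate such rules to the relevant operators of a field theory \cite{gordon}. Lenggenhager et al.\ show that a block rule which keeps all of this information does not increase the range of the Hamiltonian \cite{lenggenhager}, while Bertoni and Renes control couplings through short-range information \cite{bertoni}. These works do not compare local rules with the unconstrained optimum of a single global objective. The closest result we know is that of Dikshtein, Weinberger and Shamai \cite{dws}. Following a construction from rate-distortion theory \cite{zke}, they realize GIB for a stationary process with ideal filters, and observe that sufficiently long finite filters come arbitrarily close. That observation gives no rate, and it does not say whether a nonlinear rule could do better.

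Here we find the rates, up to constant factors. We first prove a stability inequality for GIB which applies to every coarsening map. We then apply it to Gaussian lattice fields with smooth spectra and a regular cutoff surface. The best block rule of side $\ell$ misses the optimum by $\Theta(\ell^{-1})$ per site, and the best single step of range $\ell$ misses it by $\Theta(\ell^{-3})$. Neither nonlinearity nor additional output channels can improve these exponents. Finally, in the lattice version of the model of Ref.~\cite{kp}, we find the exact order of the gap for chains of translation-invariant linear Gaussian steps. It is root-exponentially small in the product of range and channel number, and two steps are enough to reach it.

\section{A stability inequality for Gaussian information bottleneck}\label{sec:stability}

Let $X$ and $Y$ be centered, finite-dimensional and jointly Gaussian, with $\Sigma_{X|Y}$ positive definite. A \textit{coarsening map} is any probability kernel from $X$ to a standard Borel space, applied independently of $Y$. We may assume $I(X;\tX)<\infty$, since otherwise $\LL=+\infty$. Logarithms are natural.

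A linear map $\tX=AX+\xi$ with $\xi\sim\NN(0,\Sigma_\xi)$ enters \eqref{eq:objective} only through its regulator $R=A^T\Sigma_\xi^{-1}A$:
\begin{equation}\label{eq:linear}
\LL=\frac{\beta}{2}\log\det(I+\Sigma_{X|Y}R)-\frac{\beta-1}{2}\log\det(I+\Sigma_XR).
\end{equation}
There is a ``natural'' basis in which $\Sigma_X=\diag(s_i)$ and $\Sigma_{X|Y}=\diag(\lambda_is_i)$, with $0<\lambda_i\le1$. In this basis the optimal map $\tX^*$ is linear, with the diagonal regulator \cite{chechik,kp}
\begin{equation}\label{eq:regulator}
R^*_i=\frac{(g_i)_+}{\lambda_is_i},\qquad g_i=\beta(1-\lambda_i)-1,
\end{equation}
where $g_\pm=\max\{\pm g,0\}$. Given $\tX^*$, the input is Gaussian with precision matrix $Q=\Sigma_X^{-1}+R^*$, the inverse of the regulated propagator. We measure any other map by its \textit{gap},
\begin{equation*}
G(\tX)=\LL(\tX)-\LL(\tX^*)\ge0 .
\end{equation*}

Now split the coordinates of $X$, in any basis, into two regions $U,V$ and a possibly empty buffer $B$. Put
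\begin{equation*}
M(\tX)=I(X_U;X_V\,|\,X_B,\tX).
\end{equation*}
This is the dependence that remains across the buffer once the coarse variables are known.

\begin{theorem}\label{thm:stability}
For every such Gaussian pair, every $\beta>1$, every partition $U,V,B$ and every coarsening map,
\begin{equation}\label{eq:stability}
\sqrt{M(\tX^*)}\;\le\;\sqrt{M(\tX)}+\sqrt{b(\beta)\,G(\tX)},\qquad b(\beta)=\frac{\beta}{\beta-1}.
\end{equation}
For no $\beta$ can $b(\beta)$ be replaced by a smaller constant.
\end{theorem}

The proof is in Appendix \ref{app:stability}. We add a penalty $\kappa M$ to the gap, remove the buffer by the chain rule, and bound what remains with a Brascamp--Lieb inequality. The resulting Gaussian problem splits into $2\times2$ blocks that can be solved exactly.

\subsection{Why does this inequality detect locality?}

The left side of \eqref{eq:stability} is explicit. For a Gaussian vector with precision matrix $P$,
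\begin{equation}\label{eq:gausscmi}
I(X_U;X_V|X_B)=\sum_j\iota(\gamma_j),\qquad \iota(\gamma)=-\tfrac12\log(1-\gamma^2),
\end{equation}
where the $\gamma_j$ are the singular values of $P_{UU}^{-1/2}P_{UV}P_{VV}^{-1/2}$. Thus $M(\tX^*)$ measures the part of $Q$ that couples $U$ directly to $V$.

A local map cannot create such a coupling. Suppose $\tX=(\tX',\tX'')$, where the two parts are independent given $X$, the first depends only on $(X_U,X_B)$, and the second only on $(X_V,X_B)$. The chain rule gives
\begin{equation}\label{eq:local}
M(\tX)\le I(X_U,\tX';X_V,\tX''\,|\,X_B)=I(X_U;X_V|X_B).
\end{equation}
A lower bound on the gap of all such maps therefore reduces to a comparison of two Gaussian quantities.

Known stability theorems for the entropy power inequality measure distance from the Gaussian family. Those we know of either assume properties such as log-concavity \cite{em} or are qualitative \cite{fgk}. Here the conditional law of $X$ may be very irregular and the dimension grows with the volume. Inequality \eqref{eq:stability} controls only one functional of that law, but it does so with no regularity assumption and no dependence on dimension.

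\section{Local coarsening of a Gaussian lattice field}\label{sec:lattice}

\subsection{The IB regulator has a kink at the cutoff}

Let $X$ be a real field on the periodic lattice $(\mathbb Z/L\mathbb Z)^d$, which has $N=L^d$ sites. We assume that $\Sigma_X$ and $\Sigma_{X|Y}$ are convolutions with Fourier symbols $s(q)$ and $\lambda(q)s(q)$. Here $s>0$ and $0<\lambda\le1$ are fixed, even, $C^\infty$ functions on the Brillouin zone $\mathbb T^d$. Then $R^*$ has the symbol \eqref{eq:regulator}, with $g(q)=\beta(1-\lambda(q))-1$.

We say that the cutoff is \textit{regular} if $g$ has zeros and $\nabla g\ne0$ at each of them. In that case some modes are kept, some are discarded, and $R^*(q)$ has a kink on the surface between them. Below, $c$ and $C$ are positive constants that may change from line to line and depend only on $d,\beta,s,\lambda$. The symbol $\asymp$ means equality up to such constants.

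The main example is the lattice version of the toy model of Ref.~\cite{kp}, which we call the \textit{random-source model}. The relevance variable is a white Gaussian source $Y$ of variance $\eta>0$, and $X$ has the conditional Hamiltonian $\frac12X^T(t-\nabla^2)X-Y^TX$ with $t>0$. Let $\omega(q)=\sum_a(2-2\cos q_a)$ be the symbol of $-\nabla^2$, and put $k^2=(\beta-1)\eta-t$. Then $\lambda s=1/(t+\omega)$ and
\begin{equation}\label{eq:toy}
\lambda=\frac{t+\omega}{t+\omega+\eta},\qquad g=\frac{k^2-\omega}{t+\omega+\eta},\qquad R^*=\lambda\,(k^2-\omega)_+ .
\end{equation}
The cutoff is regular when $0<k^2<4d$ and $k^2\notin4\mathbb Z$.

For a translation-invariant linear map with continuous regulator $R(q)$, Eq.~\eqref{eq:linear} gives
\begin{equation}\label{eq:density}
\lim_{L\to\infty}\frac GN=\int_{\mathbb T^d}\frac{\dd^dq}{(2\pi)^d}\,\delta(q),\qquad
\delta=\int_{sR^*}^{sR}\frac{\lambda(r-sR^*)+g_-}{2(1+r)(1+\lambda r)}\,\dd r .
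\end{equation}
The denominator is at least $2$. It is bounded above while $R\le1+\max R^*$, and beyond that point $\delta$ increases with $R$. Hence
\begin{equation}\label{eq:error}
c\min\{1,E\}\le\delta\le CE,\qquad E=(R-R^*)^2+g_-R .
\end{equation}
An error in a retained mode costs quadratically, whereas leakage of a discarded mode costs linearly.

\subsection{A single local step leaves a power-law gap}

A \textit{block map of side $\ell$} divides the lattice into cubes of side $\ell$ and coarsens each cube independently. For these maps we take $L$ to be a multiple of $2\ell$. A \textit{single step of range $\ell$} allows the windows to overlap:
\begin{equation}\label{eq:step}
P(\tilde x|x)=\prod_iP_i\big(\tilde x_i\,\big|\,x_{i+[-\ell,\ell]^d}\big).
\end{equation}
In both classes the rules and the output spaces are arbitrary, and they may depend on position and on $L$. Equation \eqref{eq:step} includes deterministic quantizers, majority rules, the hidden layer of a restricted Boltzmann machine with local connections, and a noisy convolutional layer with any number of channels. Let $\Delta_{\rm block}(\ell)$ and $\Delta_{\rm step}(\ell)$ be the infima of $G/N$ over the two classes.

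\begin{theorem}\label{thm:step}
Assume smooth spectra as above and a regular cutoff. There is an $\ell_0$ such that, for every $\ell\ge\ell_0$ and all sufficiently large $L$,
\begin{equation*}
\frac c\ell\le\Delta_{\rm block}(\ell)\le\frac C\ell,\qquad\qquad
\frac c{\ell^3}\le\Delta_{\rm step}(\ell)\le\frac C{\ell^3}.
\end{equation*}
Both upper bounds are achieved by linear Gaussian maps with one output per site.
\end{theorem}

The exponent $3$ has a simple origin. A filter of range $\ell$ rounds the kink over a momentum shell of thickness $1/\ell$, where it makes an error of size $1/\ell$, and this error is squared. Theorem \ref{thm:stability} shows that nonlinear maps must pay the same price. Across slabs of thickness $2\ell$, the kink makes $M(\tX^*)$ at least of order $N\ell^{-3}$, while \eqref{eq:local} makes $M(\tX)/N$ smaller than any power of $1/\ell$. Appendix \ref{app:step} gives the proof.

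\subsection{Two local steps leave a root-exponential gap}

We now compose local maps. A \textit{Gaussian chain} is a finite sequence
\begin{equation*}
\tX_0=X,\qquad \tX_j=A_j\tX_{j-1}+\xi_j .
\end{equation*}
Each $\tX_j$ has finitely many real components, or channels, per site. Each $A_j$ is a matrix-valued convolution of finite range, and the $\xi_j$ are independent unit white Gaussian noises. Only the last field is the output. Let $\Delta_{\rm chain}(\ell,w)$ be the infimum of $\lim_{L\to\infty}G/N$ over chains whose ranges add up to at most $\ell$ and whose output has $w$ channels. The number of steps and the number of intermediate channels are unrestricted.

\begin{theorem}\label{thm:chain}
In the random-source model with a regular cutoff, for all integers $\ell,w\ge1$,
\begin{equation*}
\Delta_{\rm chain}(\ell,w)\asymp\sqrt{\ell w}\;\exp\!\big(-2\pi\sqrt{2\ell w}\big).
\end{equation*}
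The upper bound is achieved by a chain of two steps, the first of which has range zero.
\end{theorem}

The regulator of a single linear step is a trigonometric polynomial. In a chain, the noise of earlier steps is filtered by later ones, and the regulator becomes a ratio of trigonometric polynomials. Newman discovered that rational functions approximate a kink root-exponentially well \cite{newman}. Appendix \ref{app:chain} adapts his method, together with nodes due to Ganelius \cite{ganelius,tos}, to the asymmetric loss \eqref{eq:error} and the constraint $R\ge0$.

Channels can be traded for range by masking. The outputs carry pieces of a long-range filter, hidden by strong shared noise that cancels in just one linear combination. The map then reveals that combination and almost nothing else, although no site computes it. This device is borrowed from randomized encodings in cryptography \cite{kilian,aik}.

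\section{Consequences for the correspondence between IB and RG}

\subsection{Under locality, composition is a resource}

Consider reaching a gap of $\epsilon$ per site in the random-source model. Blocks need side $\Theta(\epsilon^{-1})$. A single step needs range $\Theta(\epsilon^{-1/3})$, however many channels it has. A Gaussian chain needs
\begin{equation*}
\ell w=(1+o(1))\,\frac{\log^2(1/\epsilon)}{8\pi^2},
\end{equation*}
and one may take $\ell=1$. In particular, for large $\ell$, a two-step nearest-neighbor chain with $O(\log^2\ell)$ channels beats every single step of range $\ell$ on large lattices.

This gives a precise sense in which the iteration suggested in Ref.~\cite{kp} is advantageous. It also limits the advantage, since among Gaussian chains all steps beyond the second gain at most a constant factor. The steps we construct are not individually IB-optimal. The first step adds channels of pure noise, which are irrelevant to $Y$ and become useful only because neighboring sites share them in the second step.

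The same comparison bears on the convention $\Sigma_\xi=I$. In unconstrained GIB it costs nothing, because invertible linear transformations of $\tX$ preserve \eqref{eq:objective}. But whitening is not a local operation. Imposing this convention together with finite range changes the achievable gap from root-exponential to a power law.

\subsection{Nearly optimal maps leave long-range conditional dependence}

A chain can be built from local parts, but if it is nearly optimal, its effect on the conditional law of $X$ cannot be short-ranged. Partition the lattice into slabs of thickness $m$ in the repeating order $U,B,V,B$, and assign any leftover layers to $B$.

\begin{corollary}\label{cor:markov}
Under the assumptions of Theorem \ref{thm:step}, there are a lattice axis and an $m_0$ with the following property. For $m\ge m_0$, sufficiently large $L$, and slabs perpendicular to that axis, every coarsening map with $G\le cNm^{-3}$ has $M\ge cNm^{-3}$.
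\end{corollary}

This follows directly from Theorem \ref{thm:stability} and Eq.~\eqref{eq:slab} below, with no assumption on how the map is built. Within $\epsilon$ per site of the optimum, dependence across a buffer is bounded below by a power law out to distances of order $\epsilon^{-1/3}$, even when the microscopic field is massive.

\section{Conclusion}

We have measured how much of the optimality of the Gaussian IB scheme survives when coarsening is required to be local. At a regular cutoff, the kink in the regulator costs order $\ell^{-1}$ per site for blocks and order $\ell^{-3}$ for a single overlapping step, and nonlinear rules cannot improve either order. In the random-source model, a second step reduces the cost to order $\sqrt{\ell w}\exp(-2\pi\sqrt{2\ell w})$, which is optimal among Gaussian chains of any depth.

We have not determined the leading constants, so nonlinearity might still improve the prefactor of $\ell^{-3}$. The lower bound in Theorem \ref{thm:chain} concerns linear Gaussian chains only. All of our results also assume Gaussian microscopic statistics. Inequality \eqref{eq:local} holds for interacting fields as well, and an analogue of Theorem \ref{thm:stability} would be a first step toward the corresponding bounds there.

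\appendix

\section{Detailed derivation of the stability inequality}\label{app:stability}

We write $h$ for differential entropy. All the conditional entropies in the proof are finite, because second moments and $I(X;\tX)$ are finite.

\subsection{An entropy inequality}

The following is a known form of the Brascamp--Lieb inequality \cite{lieb,lccv}. A related inequality for independent blocks is given in Ref.~\cite{ajn}. We include the short proof by Lehec's method \cite{lehec}.

\begin{lemma}\label{lem:bl}
Let $\Gamma\succ0$, $c_j>0$, $\Omega_j\succeq0$ and matrices $T_j$ satisfy $\Gamma_j:=T_j\Gamma T_j^T+\Omega_j\succ0$ and
\begin{equation}\label{eq:blcond}
\sum_jc_jT_j^T\Gamma_j^{-1}T_j=\Gamma^{-1}.
\end{equation}
Let $Z$ have finite second moment and finite $h(Z|S)$, and let $W_j\sim\NN(0,\Omega_j)$ be independent of $(Z,S)$. Then $\sum_jc_jh(T_jZ+W_j|S)-h(Z|S)$ is at least its value for $Z\sim\NN(0,\Gamma)$ independent of $S$.
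\end{lemma}

\textit{Proof.} By conditioning and averaging, it suffices to treat trivial $S$. We use two facts from Ref.~\cite{lehec}. First, if $\mathcal B_\tau$ is a Brownian motion with covariance $\tau\Gamma$ in some filtration and $u_\tau$ is adapted, then the law $\mu$ of $\mathcal B_1+\int_0^1u_\tau\dd\tau$ satisfies
\begin{equation*}
D_{\rm KL}[\mu\|\NN(0,\Gamma)]\le\frac12\,\mathbb E\int_0^1u_\tau^T\Gamma^{-1}u_\tau\,\dd\tau .
\end{equation*}
Second, every $\mu$ with finite divergence has such a representation with equality, given by the F\"ollmer drift.

Take this representation for the law $\mu$ of $Z$. Apply $T_j$ and add an independent Brownian motion with covariance $\tau\Omega_j$. This represents the law $\mu_j$ of $T_jZ+W_j$ with covariance $\Gamma_j$ and drift $T_ju_\tau$. By \eqref{eq:blcond},
\begin{equation*}
\sum_jc_jD_{\rm KL}[\mu_j\|\NN(0,\Gamma_j)]\le D_{\rm KL}[\mu\|\NN(0,\Gamma)].
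\end{equation*}
Put $\Xi=\mathbb E[ZZ^T]-\Gamma$. The right side equals $h(\NN(0,\Gamma))-h(\mu)+\frac12\tr(\Gamma^{-1}\Xi)$. The $j$th divergence on the left equals $h(\NN(0,\Gamma_j))-h(\mu_j)+\frac12\tr(\Gamma_j^{-1}T_j\Xi T_j^T)$. The traces cancel by \eqref{eq:blcond}. \hfill$\square$

\subsection{Reduction to the two regions}

We first strengthen the relevance variable, as in the channel enhancement method of Ref.~\cite{wss}. In the natural basis, $Y$ carries the same information about $X$ as independent Gaussian measurements of the $X_i$ with precisions $F_i=(1-\lambda_i)/(\lambda_is_i)$. Equation \eqref{eq:regulator} gives
\begin{equation*}
Q_i=\max\{1/s_i,\;(\beta-1)F_i\}.
\end{equation*}
Let $Y^+=X+W$, where $W\sim\NN(0,(\beta-1)Q^{-1})$ is independent of $(X,\tX)$. Its precisions are at least $F_i$, so $I(\tX;Y)\le I(\tX;Y^+)$ for every map. Equality holds for $\tX^*$, because the modes are independent and the precisions agree on every mode that $\tX^*$ retains. Therefore
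\begin{equation}\label{eq:enhance}
G(\tX)\ge\Phi(\tX)-\Phi(\tX^*),\qquad\Phi(\tX)=\beta h(X+W|\tX)-h(X|\tX).
\end{equation}

Return to the basis of the partition. Put $D=U\cup V$, $S=(\tX,X_B)$ and $K=Q_{DD}^{-1}Q_{DB}$. The vector $W'=W_D+KW_B$ is independent of $W_B$ and has covariance $(\beta-1)Q_{DD}^{-1}$. Since a shear preserves entropy,
\begin{align*}
h(X+W|\tX)&=h(X_B+W_B|\tX)+h(X_D+KX_B+W'\,|\,\tX,X_B+W_B)\\
&\ge h(X_B+W_B|\tX)+h(X_D+W'|S).
\end{align*}
In the second line we conditioned further on $X_B$ and dropped the independent variable $W_B$. Equality holds for $\tX^*$, given which $X_D+KX_B$ and $X_B$ are independent. We also have $h(X|\tX)=h(X_B|\tX)+h(X_D|S)$.

Apply Lemma \ref{lem:bl} with a single term, taking $c_1=\beta$, $T_1=I$, $\Gamma=(Q^{-1})_{BB}$ and $\Omega_1=(\beta-1)\Gamma$. It shows that $\beta h(X_B+W_B|\tX)-h(X_B|\tX)$ is minimized by $\tX^*$. We can thus drop the buffer terms from \eqref{eq:enhance}. For any $\kappa>0$, this gives
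\begin{equation}\label{eq:penalized}
G+\kappa M\ge\beta h(X_D+W'|S)+\kappa h(X_U|S)+\kappa h(X_V|S)-(1+\kappa)h(X_D|S)-\Phi_0 ,
\end{equation}
where $\Phi_0=\beta h(Z+W')-h(Z)$ for $Z\sim\NN(0,Q_{DD}^{-1})$ independent of $W'$.

\subsection{Solution of the two-mode problem}

The right side of \eqref{eq:penalized} is unchanged by separate linear changes of coordinates in $U$ and $V$. By the singular value decomposition, we may therefore take $Q_{DD}$ to be a direct sum of an identity matrix and blocks
\begin{equation*}
\begin{pmatrix}1&\gamma\\ \gamma&1\end{pmatrix},\qquad0\le\gamma<1,
\end{equation*}
each coupling one coordinate of $U$ to one of $V$. After division by $1+\kappa$, Lemma \ref{lem:bl} applies to \eqref{eq:penalized} provided that
\begin{equation}\label{eq:stationary}
\beta\big[\Gamma+(\beta-1)Q_{DD}^{-1}\big]^{-1}+\kappa\,\big(\Gamma_{UU}^{-1}\oplus\Gamma_{VV}^{-1}\big)=(1+\kappa)\Gamma^{-1}.
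\end{equation}
We solve this block by block. On the identity part, $\Gamma=I$ works and contributes zero to \eqref{eq:penalized}.

On a $2\times2$ block, put $\kappa'=\kappa/(\beta-1)$ and define $\rho\ge0$ by
\begin{equation}\label{eq:rapidity}
\artanh\gamma=\artanh\rho+\artanh(\kappa\rho)+\artanh(\kappa'\rho).
\end{equation}
A solution exists because the right side increases continuously from $0$ to $\infty$ on $0\le\rho<1/\max\{1,\kappa,\kappa'\}$. Let $\Gamma$ have eigenvectors $(1,\pm1)$ and eigenvalues
\begin{equation*}
\Gamma_\pm=\frac{y_\pm}{1\pm\gamma},\qquad y_\pm=\frac{1\pm\kappa\rho}{1\mp\kappa'\rho},\qquad\text{so that}\qquad
\frac{y_\pm+\beta-1}{\beta}=\frac1{1\mp\kappa'\rho}.
\end{equation*}
By \eqref{eq:rapidity}, $\Gamma_+/\Gamma_-=(1-\rho)/(1+\rho)$. Thus $\Gamma$ has equal diagonal entries and correlation coefficient $-\rho$. Multiplied by $\Gamma_\pm$, condition \eqref{eq:stationary} reads
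\begin{equation*}
(1\pm\kappa\rho)+\kappa(1\mp\rho)=1+\kappa,
\end{equation*}
which holds. The contribution of this block to the Gaussian value of \eqref{eq:penalized} is
\begin{equation*}
\Upsilon=\kappa\,\iota(\rho)+\frac12\sum_\pm\Big[\beta\log\frac{y_\pm+\beta-1}{\beta}-\log y_\pm\Big]
=\kappa\,\iota(\rho)+\iota(\kappa\rho)+(\beta-1)\,\iota(\kappa'\rho).
\end{equation*}

Now $\iota(\tanh\theta)=\log\cosh\theta$. The ratio $\theta^{-2}\log\cosh\theta=\int_0^1\theta^{-1}\tanh(u\theta)\,\dd u$ decreases for $\theta>0$, so $\sqrt{\log\cosh\theta}$ is subadditive. Equation \eqref{eq:rapidity} and the Cauchy--Schwarz inequality give
\begin{equation*}
\iota(\gamma)\le\Big(\sqrt{\iota(\rho)}+\sqrt{\iota(\kappa\rho)}+\sqrt{\iota(\kappa'\rho)}\Big)^2\le\Big(\frac1\kappa+1+\frac1{\beta-1}\Big)\Upsilon .
\end{equation*}
Summing over blocks and using \eqref{eq:gausscmi}, we obtain
\begin{equation*}
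M(\tX^*)\le(\kappa^{-1}+b)\,\big(G(\tX)+\kappa M(\tX)\big).
\end{equation*}
The infimum of the right side over $\kappa>0$ is $(\sqrt{bG}+\sqrt M)^2$. This proves \eqref{eq:stability}.

\subsection{The constant is optimal}

Take two coordinates, no buffer, and $\Sigma_X=4I$. Let $Q$ be the block above with small $\gamma>0$, and let $Y=X+W$ with $W\sim\NN(0,(\beta-1)Q^{-1})$. Then $Q$ is the optimal conditional precision and \eqref{eq:enhance} is an equality. The linear map with $R=3I/4$ has conditional covariance $I$. Hence $M=0$ and
\begin{equation*}
G=\frac12\sum_\pm\big[\beta\log(1\pm\gamma/\beta)-\log(1\pm\gamma)\big]=\frac{\gamma^2}{2b}+O(\gamma^4).
\end{equation*}
Since $M(\tX^*)=\gamma^2/2+O(\gamma^4)$, the ratio $M(\tX^*)/G$ tends to $b$. This completes the proof of Theorem \ref{thm:stability}.

\section{Derivation of the gaps for blocks and single steps}\label{app:step}

A hat denotes Fourier coefficients on $\mathbb T^d$, indexed by $z\in\mathbb Z^d$. Number the axes so that $\partial_1g\ne0$ at some zero of $g$, and write $q=(\theta,q_\perp)$. For $d=1$, the variable $q_\perp$ is simply absent.

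\subsection{The tail produced by the kink}

We claim that, for all sufficiently large $m$,
\begin{equation}\label{eq:tail}
\sum_{z:\;3m/2\le z_1\le5m/2}\hat Q(z)^2\ge c\,m^{-3}.
\end{equation}
Apply Sard's theorem to the projection of the smooth surface $\{g=0\}$ onto $q_\perp$. For almost every $q_\perp$, the zeros $\theta_j$ of $g(\cdot,q_\perp)$ are simple and hence finite in number. By the implicit function theorem, there is at least one zero for a set of $q_\perp$ of positive measure.

For such $q_\perp$, the function $Q(\cdot,q_\perp)$ is continuous and piecewise smooth. Its derivative jumps by $J_j=|\partial_1g|/(\lambda s)>0$ at $\theta_j$. Integration by parts shows that its $n$th Fourier coefficient is
\begin{equation*}
Q_n(q_\perp)=-\frac1{2\pi n^2}\sum_jJ_je^{-in\theta_j}+O(n^{-3}).
\end{equation*}
When we square and sum, the oscillating cross terms are of lower order by summation by parts. Thus
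\begin{equation*}
\lim_{m\to\infty}m^3\sum_{3m/2\le n\le5m/2}|Q_n(q_\perp)|^2=\frac1{4\pi^2}\sum_jJ_j^2\int_{3/2}^{5/2}\frac{\dd u}{u^4}>0 .
\end{equation*}
Parseval's identity in $q_\perp$ and Fatou's lemma give \eqref{eq:tail}. No uniformity in $q_\perp$ is needed.

\subsection{Lower bounds}

If a precision matrix $P$ has spectrum in $[a_1,a_2]$, the singular values in \eqref{eq:gausscmi} satisfy $1-\gamma_j\ge a_1/a_2$. The conditional information is then comparable to the squared Frobenius norm $\|P_{UV}\|_F^2$, with constants depending only on $a_1,a_2$. This applies to both $Q$ and $\Sigma_X^{-1}$, uniformly in $L$.

Consider a partition in which the first coordinates of $U$ and $V$ are at periodic distance greater than $m$. Let $\pi(z)$ be the fraction of sites $i$ with $i\in U$ and $i+z\in V$. For fixed $z$, the entry $Q_{i,i+z}$ tends to $\hat Q(z)$ as $L\to\infty$. By Fatou's lemma,
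\begin{equation}\label{eq:Mstar}
\liminf_{L\to\infty}\frac{M(\tX^*)}N\ge c\sum_z\hat Q(z)^2\,\liminf_{L\to\infty}\pi(z).
\end{equation}
The entries of $P=\Sigma_X^{-1}$ are bounded, and they are the periodizations of the coefficients $\hat P(z)$ of the smooth function $1/s$. Bounding each squared entry by a constant times its absolute value gives
\begin{equation}\label{eq:prior}
\frac{I(X_U;X_V|X_B)}N\le C\sum_{|z_1|>m}|\hat P(z)|\,\pi(z).
\end{equation}
Here $\hat P(z)$ decays faster than any power of $|z|$.

\textit{Single steps.} Use the slab partition of Corollary \ref{cor:markov}, perpendicular to the first axis. For $3m/2\le z_1\le5m/2$, we have $\pi(z)\to(m-|z_1-2m|)/4m\ge1/8$. By \eqref{eq:tail} and \eqref{eq:Mstar}, for large $m$ and then large $L$,
\begin{equation}\label{eq:slab}
M(\tX^*)\ge cNm^{-3}.
\end{equation}
Take $m=2\ell$. No window meets both $U$ and $V$, so \eqref{eq:local} applies, with $\tX'$ consisting of the outputs whose windows miss $V$. Then \eqref{eq:prior} gives $M(\tX)\le CNm^{-4}$. For large $\ell$ this is at most $M(\tX^*)/4$, and Theorem \ref{thm:stability} yields
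\begin{equation*}
G\ge\frac{M(\tX^*)}{4b}\ge cN\ell^{-3}.
\end{equation*}

\textit{Blocks.} The cubes form slabs of thickness $\ell$ perpendicular to the first axis. For $\ell\ge3m$, let $B$ consist of the first $m$ layers of each slab. Let $U$ and $V$ be the remainders of the even and odd slabs. Then $\pi(z)\ge m/4\ell$ for $3m/2\le z_1\le5m/2$, and $\pi(z)\le|z_1|/\ell$ for all $z$. No cube meets both $U$ and $V$. Equations \eqref{eq:local} and \eqref{eq:tail}--\eqref{eq:prior} therefore give
\begin{equation*}
M(\tX^*)\ge\frac{cN}{\ell m^2},\qquad M(\tX)\le\frac{CN}{\ell m^3}.
\end{equation*}
Fix $m$, independently of $\ell$, so large that the second bound is at most a quarter of the first. Theorem \ref{thm:stability} gives $G\ge cN/\ell$.

\subsection{Upper bounds}

\textit{Single steps.} Put $\alpha=\sqrt{R^*}$. Fix a smooth even function $\chi$, supported in $[-1,1]^d$, with $\chi(0)=1$. Use the convolution kernel $\chi(z/\ell)\hat\alpha(z)$ and unit white noise. The regulator is $R=\alpha_\ell^2$, where
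\begin{equation*}
\alpha_\ell(q)=\int_{\mathbb R^d}\varphi(p)\,\alpha(q+p/\ell)\,\dd^dp
\end{equation*}
and $\varphi$ is an even Schwartz function with integral one.

Let $u(q)$ be the distance from $q$ to $\{g=0\}$. Regularity implies that $|g|\asymp u$ and that $\{u\le a\}$ has volume at most $Ca$. The function $\alpha$ is H\"older continuous with exponent $1/2$, and $|\nabla^j\alpha|\le Cu^{1/2-j}$ for $j=0,1,2$ wherever $u>0$. Consequently, for all $p$,
\begin{equation*}
|\alpha(q+p)-\alpha(q)-p\cdot\nabla\alpha(q)|\le Cu^{-3/2}|p|^2 .
\end{equation*}
For $|p|\le u/2$ this is Taylor's theorem. For larger $|p|$ it follows from the H\"older and gradient bounds. The linear term integrates to zero against $\varphi$. Combining this estimate with the H\"older bound gives
\begin{equation*}
|\alpha_\ell-\alpha|\le C\ell^{-1/2}\min\{1,(\ell u)^{-3/2}\}.
\end{equation*}
On either side of the cutoff, it follows that
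\begin{equation*}
E\le C\big(u|\alpha_\ell-\alpha|^2+|\alpha_\ell-\alpha|^4\big)\le C\ell^{-2}\min\{1,(\ell u)^{-2}\}.
\end{equation*}
Summing over dyadic shells in $u$ gives $\int E\,\dd^dq\le C\ell^{-3}$. Equations \eqref{eq:density} and \eqref{eq:error} finish the bound.

\textit{Blocks.} For a matrix $K$, let $K^{\rm off}$ contain only its entries between different cubes. If $K$ is a convolution with a Lipschitz symbol, Parseval's identity for differences of that symbol gives $\sum_z|z|^2K_{0z}^2\le C$ uniformly in $L$, where $|z|$ is periodic distance. A displacement $z$ moves a fraction at most $C|z|/\ell$ of the sites into a different cube. Hence $\|K^{\rm off}\|_F^2\le CN/\ell$.

The matrix $R=R^*-(R^*)^{\rm off}$ is positive semidefinite and block diagonal, so $R^{1/2}X+\xi$ is a block map. On the positive semidefinite cone, the Hessian of \eqref{eq:linear} is bounded in the Frobenius norm, uniformly in $L$. Its gradient at $R^*$ is the convolution $K$ with the Lipschitz symbol $sg_-/2$. Taylor's theorem gives
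\begin{equation*}
G\le\|K^{\rm off}\|_F\,\|(R^*)^{\rm off}\|_F+C\|(R^*)^{\rm off}\|_F^2\le CN/\ell .
\end{equation*}
This completes the proof of Theorem \ref{thm:step}.

\section{Derivation of the gap for Gaussian chains}\label{app:chain}

Put $n=\ell w$ and $x=(k^2-\omega)/4d\in[-1,1]$. By \eqref{eq:toy}, $R^*=4d\,\lambda\,x_+$ and $g_-\asymp x_-$.

\subsection{Lower bound}

The output of a chain has the form $AX+K\xi$, where $\xi$ collects all the noises and both filters have range at most $\ell$. Its noise spectrum $\Gamma=KK^\dagger\succeq I$ is a $w\times w$ matrix. Fix $q_\perp$. As trigonometric polynomials in $\theta$, the entries of $A$ have degree at most $\ell$ and those of $\Gamma$ at most $2\ell$. By Cramer's rule, $R=A^\dagger\Gamma^{-1}A$ is a ratio of trigonometric polynomials of degree at most $2n$.

Since $0<k^2<4d$, there is a set of $q_\perp$ of positive measure on which $x=(\cos\theta-\cos\theta_0)/2d$, with $\theta_0$ in a fixed compact subinterval of $(0,\pi)$. It suffices to bound $\mathcal D=\int\delta(\theta,q_\perp)\,\dd\theta$ from below, uniformly on this set. If $R$ vanishes identically on the line, then $\mathcal D\ge c$, so we assume it does not.

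The variable
\begin{equation*}
v=\frac{\sin[(\theta_0+\theta)/2]}{\sin[(\theta_0-\theta)/2]}
\end{equation*}
is a M\"obius function of $e^{i\theta}$. It maps the retained modes onto $v>0$ and the discarded modes onto $v<0$, and
\begin{equation*}
x=\frac{v\sin^2\theta_0}{d\,(1+2v\cos\theta_0+v^2)},\qquad
\dd\theta=\frac{2\sin\theta_0\,\dd v}{1+2v\cos\theta_0+v^2}.
\end{equation*}
At $v=\pm e^\sigma$, both $|x|$ and $|\dd\theta/\dd\sigma|$ are comparable to $e^{-|\sigma|}$. Let $\bar\delta(\sigma)$ be the sum of the values of $\delta$ at these two points. Then $\mathcal D\asymp\int e^{-|\sigma|}\bar\delta\,\dd\sigma$.

The function $f=R/(4d\lambda x)$ is rational in $v$, of degree at most $4n+4$. It is not identically zero, and it is nonpositive for $v<0$. For $v=e^\sigma$, Eq.~\eqref{eq:error} gives
\begin{equation}\label{eq:fclose}
\min\{1,|1-f(v)|^2\}+\min\{1,|f(-v)|\}\le Ce^{2|\sigma|}\bar\delta .
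\end{equation}
Define
\begin{equation*}
H(v)=\frac{1-f(v)}{f(v)}\cdot\frac{f(-v)}{1-f(-v)} .
\end{equation*}
When the right side of \eqref{eq:fclose} is at most $1/4$, both denominators are at least $1/2$. This proves
\begin{equation}\label{eq:Hsmall}
\min\{1,|H(e^\sigma)|\}\le\big(Ce^{2|\sigma|}\bar\delta\big)^{3/2}
\end{equation}
in that case. Otherwise \eqref{eq:Hsmall} holds trivially after enlarging $C$.

Factoring $(1-f)/f$ shows that $|H(v)|$ is a product of at most $8(n+1)$ factors $|v-\zeta|/|v+\zeta|$ with $\zeta\in\mathbb C$. Factors with $\zeta=0$ equal one. For the others we use Newman's estimate \cite{newman}, which follows from the triangle inequality:
\begin{equation*}
\int_0^\infty\log^+\Big|\frac{v+\zeta}{v-\zeta}\Big|\,\frac{\dd v}v\le\int_0^\infty\log\Big|\frac{v+|\zeta|}{v-|\zeta|}\Big|\,\frac{\dd v}v=\frac{\pi^2}2 .
\end{equation*}
Take logarithms in \eqref{eq:Hsmall}, integrate over $|\sigma|\le\sigma_0$, and apply Jensen's inequality:
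\begin{equation*}
-4\pi^2(n+1)\le\frac32\int_{-\sigma_0}^{\sigma_0}\Big[\log\big(Ce^{-|\sigma|}\bar\delta\big)+3|\sigma|\Big]\dd\sigma
\le3\sigma_0\log\frac{C\mathcal D}{\sigma_0}+\frac92\sigma_0^2 .
\end{equation*}
The choice $\sigma_0=\frac{2\pi}3\sqrt{2(n+1)}$ gives
\begin{equation*}
\mathcal D\ge c\,\sigma_0\,e^{-2\pi\sqrt{2(n+1)}}\ge c\sqrt n\,e^{-2\pi\sqrt{2n}},
\end{equation*}
as required.

\subsection{A nonnegative rational regulator}

For bounded $n$, the map with no signal proves the upper bound after adjusting $C$. We therefore take $n$ large.

We use the theorem of Ganelius \cite{ganelius} in the form of Ref.~\cite[Theorem 4.2]{tos}. For each $r>0$ there is a constant $C_r$ such that, for every sufficiently large integer $\nu$, there are $a_1,\dots,a_\nu>0$ for which
\begin{equation*}
\phi(x)=\prod_{i=1}^\nu\frac{a_i-x}{a_i+x}\qquad\text{satisfies}\qquad\max_{0\le x\le1}x^r|\phi(x)|\le C_re^{-\pi\sqrt{r\nu}}.
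\end{equation*}
Take $r=9/8$, and put $\epsilon=\exp(-\frac{2\pi}3\sqrt{2\nu})$ and $y=x/\epsilon$. Since $\phi(-x)=1/\phi(x)$,
\begin{equation}\label{eq:phi}
\phi^2\le Cy^{-9/4}\quad(0<x\le1),\qquad\phi^2\ge c|y|^{9/4}\quad(-1\le x<0).
\end{equation}
Also $\phi^2\ge1$ for every $x<0$.

Next we build a rational weight that grows like $|y|^{7/4}$. With $J=\lceil\log_2(1/\epsilon)\rceil$, set
\begin{equation*}
\Psi(x)=12\,\epsilon\,(1+y^2)\Big[2^{-J/4}+\sum_{j=0}^J\frac{2^{-j/4}}{1+4^{-j}y^2}\Big].
\end{equation*}
The bracket is at least $\frac13(1+|y|)^{-1/4}$ for all real $y$. To see this, keep only the first summand with $2^j\ge|y|$, or the constant term if there is no such summand. For $1\le|y|\le1/\epsilon$, splitting the sum at $2^j=|y|$ bounds the bracket by $C|y|^{-1/4}$. Therefore
\begin{equation}\label{eq:Psi}
\Psi\ge2\epsilon(1+|y|)^{7/4}>2|x|\quad(x\in\mathbb R),\qquad\Psi\le C\epsilon|y|^{7/4}\quad(\epsilon\le|x|\le1).
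\end{equation}

Our regulator is
\begin{equation}\label{eq:rational}
R=4d\,\lambda\,\varrho(x),\qquad\varrho(x)=\frac{x^2}{x+\Psi(x)\phi(x)^2}\ge0 .
\end{equation}
By \eqref{eq:phi} and \eqref{eq:Psi},
\begin{align*}
0\le x-\varrho&\le\min\{x,\Psi\phi^2\}\le C\epsilon\min\{1,y^{-1/2}\}&&(0<x\le1),\\
0\le\varrho&\le\frac{2x^2}{\Psi\phi^2}\le\min\{|x|,C\epsilon y^{-2}\}&&(-1\le x<0).
\end{align*}
On both sides of the cutoff, $E\le C\epsilon^2\min\{1,\epsilon/|x|\}$. By regularity, $\{q:|x|\le a\}$ has volume at most $Ca$. The region $|x|\le\epsilon$ and each of the $J$ dyadic shells outside it thus contribute at most $C\epsilon^3$, so
\begin{equation}\label{eq:upper}
\int\delta\,\dd^dq\le CJ\epsilon^3\le C\sqrt\nu\,e^{-2\pi\sqrt{2\nu}} .
\end{equation}

To count degrees, let $\Pi(x)=\prod_{j=0}^J(1+4^{-j}y^2)\prod_{i=1}^\nu(a_i+x)$ and $p_0=x\Pi$. Then $p_0$ has degree $\nu+2J+3$. The polynomial $(x+\Psi\phi^2)\Pi^2$ has twice this degree. It is strictly positive on $\mathbb R$, including at the points $-a_i$, where only the term containing $\Psi$ survives. It is therefore a sum of two squares of real polynomials, and
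\begin{equation*}
\varrho=\frac{p_0^2}{p_1^2+p_2^2},\qquad\deg p_i\le\nu+2J+3 .
\end{equation*}
Choose the largest $\nu$ with $\nu+2J+3\le n-1$. Then $\nu=n-O(\sqrt n)$, so \eqref{eq:upper} is at most $C\sqrt n\,e^{-2\pi\sqrt{2n}}$.

\subsection{Realization by two local steps}

We now read $x$ and $\omega$ as nearest-neighbor convolution operators. Put $Z_0=\sqrt{4d}\,(t+\omega)X$. Let $Z_1$ and $Z_2$ be independent Gaussian noise fields, each with spectrum
\begin{equation*}
(t+\omega)(t+\omega+\eta)=(t+\omega)^2+\eta t+\eta\sum_a|1-e^{iq_a}|^2 .
\end{equation*}
By this identity, each is obtained from $d+2$ white noises by filters of range at most one. The field
\begin{equation*}
O=p_0(x)Z_0+p_1(x)Z_1+p_2(x)Z_2
\end{equation*}
has exactly the regulator \eqref{eq:rational}, and its noise spectrum is strictly positive. Since $\deg p_i\le\ell w-1$, we can group the monomials to write
\begin{equation*}
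O=\sum_{j=0}^{w-1}x^{j\ell}O_j,
\end{equation*}
where each $O_j$ is obtained from $X$ and the white noises by filters of range at most $\ell$.

Take further independent white noises $\zeta_1,\dots,\zeta_{w-1}$, and put $\zeta_0=\zeta_w=0$. For a large number $\mu$, define the masked fields
\begin{equation*}
T_j=O_j+\mu\,(x^\ell\zeta_{j+1}-\zeta_j),\qquad0\le j<w .
\end{equation*}
Each has range at most $\ell$, and the masks cancel in $\sum_jx^{j\ell}T_j=O$.

The first step of the chain has range zero. It outputs $\mu X+\xi$, together with one zero-signal channel for each white noise used above. The second step computes $T_j$ with $X+\xi/\mu$ in place of $X$, multiplies it by $\mu$, and adds its own unit noise. Call the resulting channels $\tX_{2,j}$.

At each momentum, the output is related by an invertible linear transformation to
\begin{equation*}
\Big(\mu^{-1}\sum_jx^{j\ell}\tX_{2,j},\;\;\mu^{-2}\tX_{2,1},\;\dots,\;\mu^{-2}\tX_{2,w-1}\Big),
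\end{equation*}
which therefore has the same regulator. As $\mu\to\infty$, the signal and noise filters of this vector converge, uniformly in $q$, to those of
\begin{equation*}
\big(O,\;\;x^\ell\zeta_2-\zeta_1,\;\dots,\;x^\ell\zeta_w-\zeta_{w-1}\big).
\end{equation*}
The last $w-1$ entries are independent of $(X,O)$. They are a triangular transformation of $\zeta_1,\dots,\zeta_{w-1}$ with diagonal entries $-1$, so the limiting noise covariance is uniformly positive definite. The regulator of the chain thus converges uniformly to \eqref{eq:rational}. For sufficiently large $\mu$, its gap per site is at most $C\sqrt n\,e^{-2\pi\sqrt{2n}}$. This completes the proof of Theorem \ref{thm:chain}.

\end{document}
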